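# Sample-Based Explanations in Linear Time, Without Counters

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based explainability justifies a prediction of a black-box classifier with respect to a finite dataset. Marques-Silva, Lefebre-Lobaina and Martinez showed that, for $n$ points and $m$ features, one subset-minimal abductive explanation can be found in $\mathcal{O}(mn)$ time. Their algorithm builds a matrix, keeps a counter for each row, and undoes the updates of each failed deletion. This paper gives a simpler proof of that result, in the same model of unit-cost access to the data. The plain deletion algorithm, previously bounded by $\mathcal{O}(m^2n)$, makes fewer than $3mn$ comparisons of feature values if it examines each point cyclically, starting at the feature being deleted. Nothing is precomputed, and nothing is stored for any point. The accompanying results on duality, contrastive explanations and hardness are recovered by short classical arguments.

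## 1 Introduction

Logic-based explainable artificial intelligence (XAI) answers two questions about a prediction. An abductive explanation is a minimal set of features whose values force the prediction. A contrastive explanation is a minimal set of features whose change can alter it [Ignatiev *et al.*, 2020; Marques-Silva, 2022]. When the classifier is a black box, both questions can be asked relative to a sample of its behavior [Cooper and Amgoud, 2023; Amgoud *et al.*, 2024; Létoffé *et al.*, 2026].

For a sample of $n$ points with $m$ features, [Cooper and Amgoud, 2023] find one abductive explanation in $\mathcal{O}(m^2n)$ time, by attempting to delete each feature in turn. Recent work [Marques-Silva *et al.*, 2025], referred to below as MLM, lowers this bound to $\mathcal{O}(mn)$, which is linear in the size of the dataset. MLM labels no statement as a theorem. This paper takes the linear bound to be its main theorem, because it is the improvement over earlier work that MLM announces.

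The contribution of this paper is a simpler proof of that bound (Theorem 1). The other routes to it that we know of store something for each point: a counter, a pointer, or a position in a sorted list. We show that none of these is needed. If the remaining features are kept in a queue, then the deletion tests scan disjoint stretches of any given point, apart from one final scan. The bound is then a telescoping sum. As a by-product, the working memory no longer contains any array indexed by the sample.

The paper also proves MLM's other results: hitting set duality, the number of explanations, the enumeration of contrastive explanations in $\mathcal{O}(mn^2)$ time, the bounds for relevancy and necessity, and the hardness results. Three of the bounds drop from $\mathcal{O}(mn^2)$ to $\mathcal{O}(mn)$, and one counting statement needs a correction. These additional proofs are classical in substance, and we do not claim that they improve on the classical ones. The proof of Theorem 1 uses only the definitions. The only external result used elsewhere is the NP-completeness of vertex cover.

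Section 2 fixes notation. Section 3 defines sample-based explanations and proves their duality. Section 4 contains the main proof and the remaining algorithmic and complexity results. Section 5 compares the main proof with the closest earlier arguments, and Section 6 concludes.

## 2 Preliminaries

**Classification problems.** The set of features is $\mathcal{F}=\{1,\ldots,m\}$, and feature space $\mathbb{F}$ is the product of their domains. A classifier is a non-constant function $\kappa$ from $\mathbb{F}$ to a set of classes. We fix an instance $(\mathbf{v},c)$, with $\mathbf{v}\in\mathbb{F}$ and $c=\kappa(\mathbf{v})$.

**Samples.** A sample is a set $\mathbb{S}\subseteq\mathbb{F}$ of $n\ge 1$ points, given as an $n\times m$ array together with their predictions. It need not contain $\mathbf{v}$. As in MLM, reading an entry and testing two values for equality take constant time. We write
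$$\mathbb{T}=\{\mathbf{x}\in\mathbb{S}\mid\kappa(\mathbf{x})\neq c\}.$$
Observe that $\mathbf{v}\notin\mathbb{T}$.

**Hitting sets.** A set *hits* another if the two intersect. A hitting set of a family of subsets of $\mathcal{F}$ is a subset of $\mathcal{F}$ that hits every member. Throughout, *minimal* refers to inclusion and *smallest* to cardinality.

**Running example.** We borrow the dataset $D_a$ of MLM, which has four boolean features. The points $1000$, $1100$ and $1111$ have prediction 1, and the points $0000$, $0010$, $0011$ and $0110$ have prediction 0. The instance is $(1111,1)$.

## 3 Sample-Based Explanations

**Definitions.** A set $\mathcal{X}\subseteq\mathcal{F}$ is a sample-based weak abductive explanation (sbWAXp) if
$$\text{no point of }\mathbb{T}\text{ agrees with }\mathbf{v}\text{ on }\mathcal{X}.\tag{1}$$
A set $\mathcal{Y}\subseteq\mathcal{F}$ is a sample-based weak contrastive explanation (sbWCXp) if
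$$\text{some point of }\mathbb{T}\text{ agrees with }\mathbf{v}\text{ on }\mathcal{F}\setminus\mathcal{Y}.\tag{2}$$
These are conditions (3) and (4) of MLM. The minimal sets of the two kinds are called sbAXps and sbCXps. Both conditions pass to supersets. Hence, a set is a weak explanation exactly when it contains an explanation of the same kind.

A feature is *relevant* if it belongs to some sbAXp. It is *sbAXp-necessary* if it belongs to every sbAXp, and *sbCXp-necessary* if it belongs to every sbCXp.

**Duality of explanations.** The next statement is Proposition 1 of MLM, whose proof there addresses hitting but not minimality. The complementation argument for blockers [Edmonds and Fulkerson, 1970] gives both at once.

**Proposition 1.** *The sbAXps are exactly the minimal hitting sets of the family of sbCXps, and vice versa.*

*Proof.* Condition (1) for a set is the negation of (2) for its complement. Thus, for every $\mathcal{Z}\subseteq\mathcal{F}$,
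$$\begin{aligned}\mathcal{Z}\text{ hits every sbCXp}&\iff\mathcal{F}\setminus\mathcal{Z}\text{ contains no sbCXp}\\&\iff\mathcal{F}\setminus\mathcal{Z}\text{ is not an sbWCXp}\\&\iff\mathcal{Z}\text{ is an sbWAXp}.\end{aligned}$$
The same chain holds with the letters A and C exchanged. Taking the minimal such sets $\mathcal{Z}$ gives both claims. □

**Difference sets.** Let $\Delta(\mathbf{x})=\{i\in\mathcal{F}\mid x_i\neq v_i\}$ and $\mathbb{H}=\{\Delta(\mathbf{x})\mid\mathbf{x}\in\mathbb{T}\}$. The members of $\mathbb{H}$ are nonempty, and they can be listed, possibly with repetitions, in $\mathcal{O}(mn)$ time. In this notation, (1) and (2) read
$$\mathcal{X}\text{ is an sbWAXp}\iff\mathcal{X}\text{ hits every member of }\mathbb{H},\tag{3}$$
$$\mathcal{Y}\text{ is an sbWCXp}\iff\mathcal{Y}\text{ contains some member of }\mathbb{H}.\tag{4}$$
So the sbAXps are the minimal hitting sets of $\mathbb{H}$, and the sbCXps are its minimal members.

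Every nonempty family $\mathbb{G}$ of nonempty subsets of $\mathcal{F}$ arises as $\mathbb{H}$. Take boolean features, $\kappa(\mathbf{x})=x_1\vee\cdots\vee x_m$ and $\mathbf{v}=\mathbf{0}$, and let $\mathbb{S}$ consist of the characteristic vectors of the members of $\mathbb{G}$. We call this the *realization* of $\mathbb{G}$.

**Example 1.** *In the running example, $\mathbb{H}$ consists of $\{1,2,3,4\}$, $\{1,2,4\}$, $\{1,2\}$ and $\{1,4\}$. The sbCXps are $\{1,2\}$ and $\{1,4\}$. The sbAXps are $\{1\}$ and $\{2,4\}$.*

**Number of explanations.**

**Proposition 2.** *There are at most $n$ sbCXps. For every $n$, some problem with $n$ points and $2n$ features has $2^n$ sbAXps.*

*Proof.* Each sbCXp belongs to $\mathbb{H}$. For the second claim, realize $n$ disjoint pairs. Their minimal hitting sets choose one feature from each pair. □

Proposition 2 of MLM also states an $\mathcal{O}(n)$ bound for sbWCXps. That bound must be read as counting the members of $\mathbb{H}$. Under definition (2), the realization of $\{\{1\}\}$ has one point and $2^{m-1}$ sbWCXps.

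## 4 Algorithms & Complexity Results

### 4.1 Algorithms

**Computing sbCXps.** By (4), an sbCXp exists exactly when $\mathbb{T}\neq\emptyset$.

**Proposition 3.** *All sbCXps can be listed in $\mathcal{O}(mn^2)$ time. If there is one, then a smallest one can be found in $\mathcal{O}(mn)$ time.*

*Proof.* Compare the difference sets pairwise, in $\mathcal{O}(m)$ time per pair, and retain one copy of each minimal set. For the second claim, return a difference set of least cardinality, which is necessarily minimal. □

**Finding one sbAXp.** Algorithm 1 is the deletion algorithm of [Cooper and Amgoud, 2023], with the features held in a queue and with $x_i$ examined first. Line 4 is evaluated lazily. A point with $x_i=v_i$ is abandoned at once. Otherwise, the queue is *scanned* from front to back, and the scan stops at the first $j$ with $x_j\ne v_j$.

**Algorithm 1** Finding one sbAXp

```
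Input: dataset; instance (v, c)
Output: sbAXp X
1: X ← queue (1, …, m)
2: for i = 1, …, m do
3:     remove i from the front of X
4:     if some x ∈ T has x_i ≠ v_i and x_j = v_j for all j ∈ X then
5:         append i to the back of X
6: return X
```

The set $\mathbb{T}$ is never built: line 4 runs through $\mathbb{S}$ and skips the points with prediction $c$. When line 4 is reached in round $i$, the queue holds $i+1,\ldots,m$, followed by the features kept so far.

**Theorem 1.** *For every sample and instance, Algorithm 1 returns an sbAXp in $\mathcal{O}(mn)$ time. It makes fewer than $3mn$ comparisons of feature values, and it stores only $\mathcal{X}$ and a constant number of indices.*

*Proof.* *Correctness.* Initially $\mathcal{X}=\mathcal{F}$ satisfies (1), because $\mathbf{v}\notin\mathbb{T}$. If removing $i$ breaks (1), then the offending point has $x_i\ne v_i$, and so $i$ is put back. Hence the output satisfies (1). If $i$ is put back, then the point found in line 4 agrees with $\mathbf{v}$ on every other feature of the output. Hence no proper subset of the output satisfies (1).

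*Time.* Fix $\mathbf{x}\in\mathbb{T}$, and let $d_1<\cdots<d_k$ be the features where it differs from $\mathbf{v}$. The tests $x_i\neq v_i$ cost at most $m$ comparisons, and a scan can start only in rounds $d_1,\ldots,d_k$. For $t<k$, a scan in round $d_t$ reads $d_t+1,\ldots,d_{t+1}$ and stops. A scan in round $d_k$ reads at most $m-1$ features. So the number of comparisons for $\mathbf{x}$ is at most
$$m+\sum_{t<k}(d_{t+1}-d_t)+(m-1)\;=\;2m-1+d_k-d_1\;<\;3m.$$
All other work takes $\mathcal{O}(n)$ time per round. □

**Example 2.** *Table 1 traces the algorithm on the running example. The output is $\{2,4\}$. In each point's column, the scans before the last one are disjoint.*

| Round | Queue at line 4 | $0000$ | $0010$ | $0011$ | $0110$ | Decision |
|---|---|---|---|---|---|---|
| 1 | 2, 3, 4 | 2 | 2 | 2 | 2, 3, 4 | drop 1 |
| 2 | 3, 4 | 3 | 3, 4 | 3, 4 ✓ | none | keep 2 |
| 3 | 4, 2 | 4 | none | none | none | drop 3 |
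| 4 | 2 | 2 | 2 | none | 2 ✓ | keep 4 |

Table 1: Features scanned for each point of $\mathbb{T}$. A tick marks a point that passes the test in line 4.

Nothing is lost with respect to MLM's algorithm. Any deletion order can be used, by renumbering the features. For a given order, both algorithms drop a feature exactly when (1) survives its removal, and so they return the same sbAXp. Algorithm 1 also accepts the 0/1 matrix of sbCXps as input: take its rows as $\mathbb{T}$, set $\mathbf{v}=\mathbf{0}$, and apply Proposition 1.

The next example shows that the order of evaluation in line 4 is what saves the factor $m$.

**Example 3.** *Let $m=2k$ with $k\geq3$, and let $U=\{k+1,\ldots,2k\}$. Realize the $k-1$ sets $U\setminus\{j\}$ with $k<j<2k$, listed first, and the singletons $\{1\},\ldots,\{k\}$. Features $1,\ldots,k$ are kept and features $k+1,\ldots,2k-1$ are dropped. If the test $x_i\ne v_i$ is omitted, then each round $i\le k$ scans at least $k-i$ features for each of the first $k-1$ points. If the test is retained but $\mathcal{X}$ is scanned in increasing order, then each round $i$ with $k<i<2k$ scans at least $k$ features for each of $k-2$ points. Both variants take $\Omega(k^3)=\Omega(m^2n)$ time.*

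**Feature necessity & relevancy.** Part (a) below is known for model-based explanations [Marques-Silva, 2022]. Parts (b) and (c) show that necessity can be decided without listing the sbCXps.

**Proposition 4.** *A feature $i$ is (a) relevant iff it belongs to some sbCXp; (b) sbAXp-necessary iff $\{i\}\in\mathbb{H}$; and (c) sbCXp-necessary iff it belongs to every member of $\mathbb{H}$. Thus, all relevant features can be found in $\mathcal{O}(mn^2)$ time, and all necessary features of either kind in $\mathcal{O}(mn)$ time.*

*Proof.* Each element of a minimal hitting set belongs to some member of the family being hit. Applying this to both halves of Proposition 1 gives (a). Next, $i$ belongs to every explanation of a given kind iff $\mathcal{F}\setminus\{i\}$ is not a weak explanation of that kind. Since the members of $\mathbb{H}$ are nonempty, (3) gives (b), and (4) gives (c). The first time bound follows from Proposition 3, and the second from one pass over the difference sets. □

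**Summary.** Table 2 collects the bounds. Its last column assumes, as MLM does, that the sbCXps are given as a 0/1 matrix with the size of each row. One sbCXp is then a pointer to any row, and a smallest one is found from the sizes. Equivalences (3) and (4), and hence Proposition 4, remain true when $\mathbb{H}$ is replaced by its minimal members. A query about one feature therefore needs only its column and the row sizes.

| Problem | Total (MLM) | Total (here) | Given sbCXps (here) |
|---|---|---|---|
| All sbCXps | $\mathcal{O}(mn^2)$ | $\mathcal{O}(mn^2)$ | n/a |
| One sbCXp | $\mathcal{O}(mn)$ | $\mathcal{O}(mn)$ | $\mathcal{O}(1)$ |
| One smallest sbCXp | $\mathcal{O}(mn^2)$ | $\mathcal{O}(mn)$ | $\mathcal{O}(n)$ |
| One sbAXp | $\mathcal{O}(mn)$ | $\mathcal{O}(mn)$ | $\mathcal{O}(mn)$ |
| Relevancy of a feature | $\mathcal{O}(mn^2)$ | $\mathcal{O}(mn^2)$ | $\mathcal{O}(n)$ |
| sbAXp-necessity of a feature | $\mathcal{O}(mn^2)$ | $\mathcal{O}(mn)$ | $\mathcal{O}(n)$ |
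| sbCXp-necessity of a feature | $\mathcal{O}(mn^2)$ | $\mathcal{O}(mn)$ | $\mathcal{O}(n)$ |

Table 2: Running times for the tractable problems.

### 4.2 Complexity Results

Both hardness results of MLM follow from realization. We use the NP-completeness of *vertex cover* [Karp, 1972]: given a graph and an integer $k$, decide whether some set of at most $k$ vertices hits every edge.

**Proposition 5.** *Enumerating the minimal hitting sets (transversals) of a hypergraph reduces in polynomial time to enumerating sbAXps. Given $k$, deciding whether some sbAXp has at most $k$ features is NP-complete.*

*Proof.* A hypergraph with no edges, or with an empty edge, is a trivial case. For any other hypergraph, (3) shows that its minimal hitting sets are the sbAXps of its realization, which is built in polynomial time.

An sbAXp with at most $k$ features exists iff an sbWAXp with at most $k$ features exists. Such a set can be checked against (1) in $\mathcal{O}(mn)$ time, so the decision problem is in NP. On the realization of the edge set of a graph, it is vertex cover. □

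## 5 Related Work

Sample-based abductive explanations, and the deletion algorithm for them, come from [Cooper and Amgoud, 2023]. The results reproved here are those of MLM. Difference sets correspond to the entries of the discernibility matrix of rough set theory [Skowron and Rauszer, 1992]. Hitting set duality is classical [Edmonds and Fulkerson, 1970], and it reached XAI through model-based diagnosis [Reiter, 1987; Ignatiev *et al.*, 2020].

We know of three other routes to the linear bound.

**Counters.** MLM tabulates the difference sets and maintains $|\Delta(\mathbf{x})\cap\mathcal{X}|$ for each point. Besides the correctness of deletion, one must check that the counters stay exact. This includes the case where a pass of decrements is interrupted and rolled back.

**Sorting.** The ordered attributes method for rough set reducts [Wang and Wang, 2001] adapts to the present setting. One groups the difference sets by their first feature, visits the groups from last to first, and selects the first feature of each set not yet hit. This route needs a label for each point and a bucket sort, and its proof of minimality depends on the sorted order.

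**Watched literals.** One can keep, for each point, a pointer to a feature of $\Delta(\mathbf{x})\cap\mathcal{X}$, and advance it when that feature is removed. [Gent, 2013] proves, in the more general setting of backtracking search, that circular scanning from a saved position has optimal amortized cost, whereas restarting each scan can be quadratic. This is the closest precedent for our analysis, and the idea of amortizing circular scans is taken from it. The added observation is that no position has to be saved. Features are removed in the order in which they are scanned, so the loop index $i$ is the right starting position for every point.

The proof of Theorem 1 is simpler than these in a specific sense. It has no preprocessing step to analyze, no per-point data whose invariant must be verified, and no updates to such data to undo. What remains is the correctness argument already needed for the $\mathcal{O}(m^2n)$ bound, and one telescoping sum. We have not found this stateless analysis in the literature, although it is elementary enough that it may be folklore.

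## 6 Conclusions & Research Directions

One sample-based abductive explanation can be found in $\mathcal{O}(mn)$ time by plain deletion, provided that each point is examined cyclically from the feature under test. The algorithm treats the dataset as read-only and keeps no information about individual points. The paper reports no experiments, so its practical speed relative to counters remains to be measured. Two entries of Table 2, namely listing all sbCXps and deciding relevancy, are still quadratic in $n$. It would be useful to identify classes of datasets on which they also admit linear-time algorithms.
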